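# When is predictive mean matching robust to misspecification? The case of categorical covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive mean matching (PMM) is recommended because it is believed to tolerate a wrong working model. We determine what it estimates when the covariates are categorical. For generic main effects, and without an outcome model, ignorability or positivity, we prove that PMM is asymptotically an explicit hot deck. With a probability that we compute, a recipient gets a donor with identical covariates. Otherwise it gets a covariate pattern drawn uniformly from the *distinct* patterns with a similar fitted value, however few units share that pattern. Deterministic predicted-to-predicted matching with one donor is minimax under arbitrary misspecification, up to a universal constant. With many binary covariates its protection ends at a sharp entropy threshold. Type 1 matching, the default in multiple imputation software, loses this protection once the number of patterns exceeds about the square root of the sample size. It can then be inconsistent even without selection bias. Mixing in predicted-to-observed distances can remove the protection for every choice of mixing weight. The main step is a Poisson limit theorem for linear scores on an arbitrary subset of the discrete cube.

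**Keywords:** hot deck, mass imputation, model misspecification, non-probability surveys, Poisson approximation

## 1 Introduction

Mass imputation combines a non-probability sample, in which the study variable is observed, with a probability sample, in which it is not (Kim et al., 2021; Wu, 2022). Predictive mean matching (PMM; Rubin, 1986; Little, 1988) fits a regression on the first sample. Each unit of the second sample then receives the observed value of a donor with a similar fitted value. A standard reason for preferring PMM to regression imputation is robustness to a wrong working model (Schenker and Taylor, 1996; van Buuren, 2018).

The theory behind this belief is limited. Yang and Kim (2017, Theorem 3) treat a continuously distributed score. Their argument centres the donors' outcomes at the conditional mean given that score, which requires selection to be ignorable given the score alone. Czerniawska et al. (2024) introduced deterministic PMM for data integration and dispensed with positivity. Their robustness theorem assumes that the expected absolute difference of two outcomes is at most a constant times the difference of their scores. With categorical covariates, this forces all units with the same covariates to have the same outcome. They also ask whether a mixed distance can retain the asymptotic properties of predicted-to-predicted matching. Other work concerns tuning by simulation (Morris et al., 2014), bias in examples (von Hippel, 2025) and variance estimation (Yu et al., 2026).

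Auxiliary variables in surveys, such as region, industry and size class, are mostly categorical. We ask what PMM estimates in this case when nothing is assumed about the regression function. Call a value of the covariate vector a *pattern*, and call a donor with the recipient's pattern a *twin*. The results are as follows.

1. We find the asymptotic rule by which PMM selects donors when the number of patterns grows, and hence the first-order value of the estimator (Theorem 1). The regression is fitted on the donors, and the sample may be selected in any way. Apart from twins, PMM samples patterns rather than units.
2. Deterministic PMM with one donor is minimax under arbitrary misspecification, up to a universal constant, for every configuration of the two samples (Theorem 2). The mixed distances do not inherit this robustness (Proposition 1).
3. In a model with many binary covariates we obtain the exact bias and two sharp thresholds (Theorem 3). Deterministic PMM loses its twins at an entropy threshold. Type 1 matching, the default rule of the `mice` package, loses them at about $\sqrt{n_{\rm NP}}$ distinct patterns. Beyond that point one omitted interaction can make it inconsistent although both samples come from the same distribution.

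Theorem 1 is related to the local random energy model conjecture of Bauke and Mertens (2004). That conjecture predicts Poisson statistics for a random linear form on the discrete cube. It was proved for the full cube by Bovier and Kurkova (2006) and Borgs et al. (2009), and studied for random subsets by Ben Arous et al. (2008). We use the factorial moment method of that literature. An unknown selection mechanism, however, can produce *any* subset of the cube, and we need to know which points are selected. We handle arbitrary subsets through a convolution inequality of the kind used by Kane and Tao (2017).

Section 2 gives the algorithms and assumptions, Section 3 the main results and Section 4 the thresholds. Proofs are in the Appendix.

## 2 Basic setup

### 2.1 Notation

The units of the non-probability sample $S_{\rm NP}$ are *donors* and those of the probability sample $S_{\rm P}$ are *recipients*. The samples are treated as disjoint. Recipient $i$ has inclusion probability $\pi_i$ and weight $\omega_i=\pi_i^{-1}/\sum_{l\in S_{\rm P}}\pi_l^{-1}$.

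There are $d$ categorical covariates, coded by an intercept and dummy variables. A pattern is thus a vector $x\in\{0,1\}^p$, and two patterns differ in at most $2d$ coordinates. We write:

- $D$ for the set of distinct donor patterns, and $K=|D|$;
- $n_u$ for the number of donors with pattern $u$;
- $\bar f(u)$ for the average of a variable $f$ over those donors;
- $q(x)=\sum_{i:x_i=x}\omega_i$ for the weight of the recipients with pattern $x$.

The donors' design matrix $\mathbb X$ has full column rank. The least squares estimate is $\hat\beta$, the fitted values are $\hat y=x^\top\hat\beta$, and the residuals are $e_j=y_j-\hat y_j$. The regression estimator is $\hat\mu_{\rm REG}=\sum_i\omega_i\hat y_i$.

### 2.2 Predictive mean matching algorithms

The number of donors $k$ is fixed throughout.

**Algorithm 1 (PMM with shifts $s_i$).**

1. Set $t_i=\hat y_i+s_i$ for each recipient.
2. Let $\hat\nu(i,1),\dots,\hat\nu(i,k)$ be the donors with the smallest $|\hat y_j-t_i|$. Break ties at random, independently for each recipient.
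3. Return $\hat\mu=\sum_i\omega_i\,k^{-1}\sum_{m=1}^ky_{\hat\nu(i,m)}$.

The choice $s_i=0$ is deterministic predicted-to-predicted matching, called PMM A by Czerniawska et al. (2024).

*Type 1 matching* (Morris et al., 2014; van Buuren, 2018) takes $s_i=x_i^\top(\beta^\dagger-\hat\beta)$. Here $\beta^\dagger$ is drawn from $N(\hat\beta,\hat\sigma_e^2(\mathbb X^\top\mathbb X)^{-1})$, and $\hat\sigma_e^2$ is the residual variance or its posterior draw. Software imputes one of the $k$ donors at random instead of their average. This does not change the limits below.

Czerniawska et al. (2024) also propose matching on either of the *mixed distances*

$$
\frac{|\hat y_i-y_j|}{a_N}+|\hat y_i-\hat y_j|,\qquad
\Big|\frac{\hat y_i-y_j}{a_N}+\hat y_i-\hat y_j\Big|,\tag{1}
$$

with $a_N\to\infty$.

### 2.3 Comparison with hot deck imputation

Fix any $\tau\in(0,1)$ and let $\eta=K^{-\tau}$. The *score class* of recipient $i$ and its local pattern density are

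$$
C_i=\{u\in D\setminus\{x_i\}:|u^\top\hat\beta-t_i|\le\eta\},\qquad \lambda_i=\frac{|C_i|}{2\eta}.
$$

**Algorithm 2 (the pattern hot deck for recipient $i$).**

1. Form a list of independent uniform draws from $C_i$.
2. If $x_i\in D$, insert $x_i$ after the first $N_i$ entries, where $N_i$ is an independent Poisson variable with mean $2\lambda_i|s_i|$.
3. Replace each pattern in the list by its donors in random order, and keep the first $k$ donors.

Let $\mathrm{HD}_i(f)$ be the expected average of $f$ over these $k$ donors, the expectation being over Algorithm 2 only. Set it to zero if $C_i$ is empty.

A classical hot deck within score classes (Andridge and Little, 2010) draws pattern $u$ with probability proportional to $n_u$. Step 1 ignores $n_u$.

### 2.4 Assumptions

We consider a sequence of problems with $K\to\infty$, and a sequence $L\to\infty$ with $\log L/\log K\to0$.

**(A1)** The outcomes are $y_j=y_j^0+h\,x_j^\top\xi$ with $\xi\sim N(0,I_p)$. The samples, weights, shifts and numbers $y_j^0$ are fixed and arbitrary. Moreover $1/L\le h\le1$ and $d\le L$.

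**(A2)** $\max_xq(x)\le K^{-c}$ for some fixed $c\in(0,1]$.

**(A3)** $\sum_i\omega_i\,\mathbb P(\lambda_i<K/L)\to0$.

**(A4)** $\max_j|e_j|=O(1)$ and $\sum_i\omega_i\,\mathbb E\max_m(\hat y_{\hat\nu(i,m)}-t_i)^2=O(1)$.

### 2.5 Discussion regarding the assumptions

Assumption (A1) says that the main effects are generic. We start from any population and perturb its main effects by an amount $h$, which may tend to zero. Some such condition is needed: if all fitted slopes are equal, for example, large groups of patterns are tied. Selection may depend on the covariates and on $y^0$ in any way.

By equivariance, $\hat\beta=\hat\beta^0+h\xi$, where $\hat\beta^0$ is the fit to $y^0$. The residuals and the type 1 shifts therefore do not depend on $\xi$, and we may condition on them. Theorem 1 uses no other property of least squares. In particular, $\hat\beta$ need not converge.

Assumption (A2) prevents a few recipient patterns from dominating. Assumption (A3) replaces positivity. It asks only that the recipients' scores lie where there are enough donor scores. Assumption (A4) is used only to pass from the donors to the mean. All four are verified for the model of Section 4.

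## 3 Main results

### 3.1 The limit under an arbitrary misspecification

**Theorem 1.** *Assume (A1)–(A3). For any uniformly bounded numbers $f_j$, $j\in S_{\rm NP}$, that do not depend on $\xi$,*

$$
\sum_i\omega_i\Big\{\frac1k\sum_{m=1}^kf_{\hat\nu(i,m)}-\mathrm{HD}_i(f)\Big\}\to0\quad\text{in }L^2.\tag{2}
$$

*If (A4) also holds, then*

$$
\hat\mu=\sum_i\omega_i\{t_i+\mathrm{HD}_i(e)\}+o_P(1).\tag{3}
$$

For $k=1$ and a non-empty score class,

$$
\mathrm{HD}_i(e)=\theta_i\,\bar e(x_i)+\frac{1-\theta_i}{|C_i|}\sum_{u\in C_i}\bar e(u),
\qquad\theta_i=\mathbf 1\{x_i\in D\}\,e^{-2\lambda_i|s_i|}.
$$

Thus PMM adds two terms to the regression prediction. Under ignorability the first corrects the model at the recipient's own pattern. The second imports the model error of other patterns, and gives a pattern seen once the same influence as a common one.

**Corollary 1.** *Assume (A1)–(A3) and fix $\epsilon>0$.*

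*(i) If $|s_i|\le K^{-1-\epsilon}$ and recipient $i$ has at least $k$ twins, then all its donors are twins with probability tending to one.*

*(ii) Suppose that $|s_i|\ge K^{-1+\epsilon}$ except for recipients of vanishing total weight. Let $A$ be any set of at most $K^{1-\epsilon}$ patterns that does not depend on $\xi$. Then the weighted share of imputations taken from $A$ tends to zero in probability.*

In part (ii), $A$ may contain almost every unit of both samples. Section 4 shows that this happens with independent binary covariates.

### 3.2 Optimality of deterministic matching

The next result is a finite-sample statement and does not use (A1)–(A4). Fix the covariates and weights. Let $\mathcal M$ be the class of models in which the outcomes in both samples are independent and each has a non-atomic law on $[0,1]$ determined by its pattern. Selection is thus ignorable, and the regression function is unrestricted.

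The benchmark is the Hájek estimator $\hat\mu_{\rm H}=\sum_i\omega_iy_i$, which would be used if the recipients' outcomes were observed. Define the observable quantities

$$
M=\sum_{x\notin D}q(x),\qquad
\mathcal R=M^2+\sum_{x\in D}\frac{q(x)^2}{n_x}+\sum_i\omega_i^2 .
$$

**Theorem 2.** *Let $\hat\mu_{\rm A}$ be PMM A with $k=1$. With the infimum taken over all estimators based on the two samples,*

$$
\frac{\mathcal R}{72}\le\inf_{\tilde\mu}\sup_{\mathcal M}\mathbb E(\tilde\mu-\hat\mu_{\rm H})^2
\le\sup_{\mathcal M}\mathbb E(\hat\mu_{\rm A}-\hat\mu_{\rm H})^2\le2\mathcal R .
$$

*Hence PMM A is uniformly consistent over $\mathcal M$ if and only if some estimator is, and this happens exactly when $\mathcal R\to0$.*

**Remark 1.** It is well known that PMM with a saturated model is a hot deck within cells. Theorem 2 rests on the simple fact that a fitted main-effects model also separates the cells almost surely. The lower bound is conditional on the covariates. Zeng et al. (2024) study unconditional minimax risk with discrete covariates under independent sampling and positivity.

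### 3.3 Mixed matching

**Proposition 1.** *Let the donors be independent draws from a fixed distribution on finitely many patterns, which include the recipients' patterns. Suppose that the outcome law at every pattern has support $[0,1]$, and that the limiting fitted values of the patterns are distinct and lie in $(0,1)$. Match on the first distance in (1) with any $a_N>0$, or on the second with any $a_N\to\infty$. Then $\hat\mu-\hat\mu_{\rm REG}\to0$ in probability.*

In this setting mixed matching has the full asymptotic bias of regression imputation, whereas PMM A imputes from randomly chosen twins. No sequence $a_N\to\infty$ therefore retains the robustness of PMM A.

## 4 Sharp thresholds with many covariates

Let $n_{\rm NP}=n_{\rm P}=n$ and $\omega_i=1/n$. Each unit has $d$ independent binary covariates $x^{(1)},\dots,x^{(d)}$ with average $\bar x$, and $d/\log n\to\alpha\in(0,\infty)$. Units are independent. The covariates have prevalence $\rho\in(0,1/2)$ among donors and $\rho'\in(0,1)$ among recipients. The outcome is

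$$
y=d^{-1/2}x^\top\xi+b(x)+\varepsilon,\qquad
b(x)=\gamma(x^{(1)}-\rho)(x^{(2)}-\rho)+g(\bar x).
$$

The vector $\xi$ is standard normal. The errors are i.i.d. and bounded, with mean zero and positive variance. Covariates, errors and $\xi$ are independent. The function $g$ is continuous and vanishes near $\rho$. The working model omits $b$. The target $\mu$ is the mean of $y$ under the recipients' distribution, given $\xi$.

Define

$$
H(t,r)=-t\log r-(1-t)\log(1-r),\qquad B(t)=\gamma(t-\rho)^2+g(t),
$$

$$
\psi(t)=\alpha H(t,t)+\min\{0,\,1-\alpha H(t,\rho)\}.
$$

The function $\psi$ is strictly concave. Let $\kappa>0$ be its maximum and $\rho^*$ its maximiser. Then $\rho^*=\rho$ if $\alpha H(\rho,\rho)\ge1$, and $\rho<\rho^*\le1/2$ otherwise. Finally, suppose that

$$
\frac{\log n-dH(\rho',\rho)}{\sqrt{d\rho'(1-\rho')}\,\log\{(1-\rho)/\rho\}}\to z\in[-\infty,\infty].
$$

**Theorem 3.** *In this model $K=n^{\kappa+o_P(1)}$. For every fixed $k$, the error $\hat\mu-\mu$ has the following limit in probability, where $\Phi$ is the standard normal distribution function.*

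| Estimator | Limit of $\hat\mu-\mu$ |
|---|---|
| Regression imputation | $-B(\rho')$ |
| PMM A | $\Phi(-z)\{B(\rho^*)-B(\rho')\}$ |
| Type 1 matching, $\kappa<1/2$ | $\Phi(-z)\{B(\rho^*)-B(\rho')\}$ |
| Type 1 matching, $\kappa>1/2$ | $B(\rho^*)-B(\rho')$ |

**Remark 2.** PMM A removes the whole bias when $\log n$ exceeds the cross-entropy $dH(\rho',\rho)$ by much more than $\sqrt d$. The protection disappears across a window of that width. Its robustness is therefore subject to the curse of dimensionality, even when the omitted term involves only two covariates.

**Remark 3.** Let $\rho'=\rho$, so that there is no selection bias. The donors' mean, regression imputation and PMM A are then consistent for every $\alpha$. If $\kappa>1/2$ and $\alpha H(\rho,\rho)<1$, type 1 matching has bias $B(\rho^*)$ with $\rho^*>\rho$.

For example, $\rho=0.1$ and $\alpha=0.8$ give $\kappa=0.8\log2\approx0.55$ and $\rho^*=1/2$. Each covariate then has prevalence 10% in both samples and 50% among the selected donors. Taking $\gamma=0$ and $g(1/2)=1$ gives a bias of one, although the linear model is exact for all but a polynomially small fraction of the population. Every imputation has this same limit, so averaging several imputations does not help.

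## 5 Conclusions

With categorical covariates, PMM is protected against arbitrary misspecification by exact matches, which the fitted score finds automatically. Deterministic matching uses these matches, and with one donor it is minimax up to a constant. A small shift of the recipients' scores can lose them, and the imputations then come from patterns without regard to their frequency. The quantities $M$ and $\lambda_i|s_i|$ govern the two effects, and both can be computed from the data.

Theorem 1 is a first-order result for generic main effects and dummy-coded covariates. It does not give a limit distribution, and its additive perturbation does not describe binary outcomes. Both extensions remain open here.

# Appendix

Constants $C$ may depend on a fixed moment order, but not on $p$, $D$ or $K$.

## A Auxiliary results

### A.1 Additive structure of a set of patterns

Convolutions are taken in $\mathbb Z^p$. Fourier transforms are functions on the torus with its uniform probability measure. The first lemma uses the induction on dimension of Kane and Tao (2017). Beltran et al. (2025) give sharp inequalities of this type. We prove the crude version that we need.

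**Lemma 1.** *For every $c\in(0,1]$ there is $c_0>0$ with the following property. If $q\ge0$ is supported on $\{0,1\}^p$, $\sum q\le1$ and $\max q\le K^{-c}$, then $\|q*\mathbf 1_D\|_2^2\le K^{1-2c_0}$.*

*Proof.* Take $0<\delta\le1/25$. Put $r=1+\delta$, $a_0=0.9^{1/\delta}$, $\epsilon=3\sqrt{a_0}\le1$ and $s=2/(1+\epsilon)$. We claim that

$$
\|f*g\|_2\le\|f\|_r\|g\|_s\tag{4}
$$

for non-negative $f,g$ supported on $\{0,1\}^p$.

Split $f$ and $g$ by their last coordinate. The three slices of $f*g$ are $f_0*g_0$, $f_0*g_1+f_1*g_0$ and $f_1*g_1$. The triangle inequality and induction reduce (4) to $p=1$. By homogeneity and symmetry, that case reads

$$
(1+a^2)(1+b^2)+2ab\le(1+a^r)^{2/r}(1+b^s)^{2/s},\qquad a,b\in[0,1].
$$

We have $(1+b^s)^{2/s}\ge(1+b^2)^{1+\epsilon}\ge(1+b^2)(1+\epsilon b^2/2)$. It is therefore enough to show that

$$
1+a^2+\frac{2ab}{1+b^2}\le(1+a^r)^{2/r}(1+\epsilon b^2/2).\tag{5}
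$$

If $a\ge a_0$, then $a^r\ge0.9a$. By concavity of $a\mapsto(1+0.9a)^{0.9}$, the right side of (5) is at least

$$
(1+0.9a)^{1.9}\ge(1+0.9a)(1+0.7a)\ge1+a+a^2,
$$

which is at least the left side. If $a<a_0$, then

$$
a^2+2ab\le a^2(1+2/\epsilon)+\epsilon b^2/2\le a^{3/2}+\epsilon b^2/2\le a^r+\epsilon b^2/2,
$$

and (5) follows again. This proves (4).

Now $\|q\|_r^2\le K^{-2c\delta/r}\le K^{-c\delta}$, so $\|q*\mathbf 1_D\|_2^2\le K^{1+\epsilon-c\delta}$. Since $\epsilon/\delta\to0$ as $\delta\to0$, a small $\delta$ gives the result. ∎

Fix $c_0$ for the constant $c$ in (A2). Applying Lemma 1 to $\mathbf 1_D/K$ gives $\int|\widehat{\mathbf 1_D}|^4\le K^{3-2c_0}$. Also $\int|\widehat{\mathbf 1_D}|^2=K$ and $|\widehat{\mathbf 1_D}|\le K$. By Cauchy–Schwarz,

$$
\int|\widehat{\mathbf 1_D}|^t\le K^{t-1-c_0}\qquad(t\ge3).\tag{6}
$$

Call a pair of recipients $(i,i')$ *good* if at most $K^{1-c_0}$ pairs $(u,v)\in D^2$ satisfy $u-x_i=\pm(v-x_{i'})$. A good pair has $x_i\ne x_{i'}$. For each sign, the number of such $(u,v)$, averaged with weights $\omega_i\omega_{i'}$, is at most $\int|\hat q|^2|\widehat{\mathbf 1_D}|^2=\|q*\mathbf 1_D\|_2^2$. Lemma 1 and Markov's inequality give

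$$
\sum_{(i,i')\text{ not good}}\omega_i\omega_{i'}\le2K^{-c_0}.\tag{7}
$$

For two recipients let $\mathcal J=\mathcal J_i\cup\mathcal J_{i'}$, where $\mathcal J_i=\{(i,u):u\in D\setminus\{x_i\}\}$. To the index $\iota=(i,u)$ attach the non-zero vector $z_\iota=u-x_i\in\{-1,0,1\}^p$. The *rank* of a tuple of indices is the dimension of the span of its vectors.

**Lemma 2.** *There are at most $CK^r$ tuples of rank $r$ in $\mathcal J^\ell$. If the pair is good and $r<\ell$, at most $CK^{r-c_0}$ of them have distinct entries.*

*Proof.* A subspace of dimension $r$ projects injectively onto some $r$ coordinates. It therefore contains at most $3^r$ points of $\{-1,0,1\}^p$, as in Odlyzko (1988). Once $r$ entries forming a basis are chosen, the other entries can be chosen in at most $C$ ways. This proves the first claim.

For the second, take a basis and one further entry. Cramer's rule gives a relation $\sum_{a=1}^tm_az_{\iota_a}=0$ among $t\ge2$ of these $r+1$ entries, with non-zero integers $|m_a|\le r!$.

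If $t=2$, the two vectors agree up to sign. They cannot belong to the same recipient, because $u+v=2x$ forces $u=v=x$ in the cube. Since the pair is good, there are at most $2K^{1-c_0}$ choices.

If $t\ge3$, fix the coefficients and the recipient of each entry. The relation then prescribes the value of $\sum_am_au_a$. Its number of solutions in $D^t$ is at most

$$
\int\prod_{a=1}^t|\widehat{\mathbf 1_D}(m_a\vartheta)|\,d\vartheta\le\int|\widehat{\mathbf 1_D}|^t\le K^{t-1-c_0}.
$$

Here we used Hölder's inequality, invariance of the uniform measure under $\vartheta\mapsto m_a\vartheta$, and (6).

In both cases the other $r+1-t$ entries can be chosen in at most $(2K)^{r+1-t}$ ways, and the rest of the tuple in at most $C$ ways. ∎

### A.2 Moments of local counts

Let $V_\iota=v_\iota+\sigma z_\iota^\top\zeta$, where the $v_\iota$ are arbitrary constants, $0<\sigma\le1$ and $\zeta\sim N(0,I_p)$. For subsets of $\mathcal J$ define

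$$
F_w(A)=\frac{\#\{\iota\in A:|V_\iota|\le w\}}{2wK},\qquad
\Gamma(A_1,\dots,A_\ell)=K^{-\ell}\sum\varphi_{\iota_1,\dots,\iota_\ell}(0).
$$

The sum is over tuples of rank $\ell$ in $A_1\times\dots\times A_\ell$, and $\varphi_{\iota_1,\dots,\iota_\ell}$ is the joint density of $V_{\iota_1},\dots,V_{\iota_\ell}$.

**Lemma 3.** *Write $\Gamma=\Gamma(A_1,\dots,A_\ell)$. Each density in its definition is at most $C\sigma^{-\ell}$. If $1/K\le w_a\le1$ for all $a$, then*

$$
\Big|\mathbb E\prod_{a=1}^\ell F_{w_a}(A_a)-\Gamma\Big|
\le C\sigma^{-\ell-1}\Big(\max_aw_a+\frac1{K\min_aw_a}\Big).\tag{8}
$$

*Suppose the pair is good. Let $I_a\subset[-w,w]$ have Lebesgue measure $|I_a|\ge1/(RK)$, where $R\ge1$. Let $Z$ count the tuples of distinct indices with $\iota_a\in A_a$ and $V_{\iota_a}\in I_a$ for all $a$. Then*

$$
\Big|\frac{\mathbb EZ}{\prod_aK|I_a|}-\Gamma\Big|\le C\sigma^{-\ell-1}\big(w+R^\ell K^{-c_0}\big).\tag{9}
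$$

*Proof.* The matrix whose rows are $r$ independent vectors $z_\iota$ has a non-singular $r\times r$ submatrix with entries in $\{-1,0,1\}$. There are finitely many such submatrices. Hence the smallest eigenvalue of the Gram matrix is bounded below by a positive constant depending only on $r$. The corresponding Gaussian density is at most $C\sigma^{-r}$, and its gradient has norm at most $C\sigma^{-r-1}$.

Expand each expectation as a sum over tuples, taking $I_a=[-w_a,w_a]$ in (8). For tuples of rank $\ell$, replace the density by its value at zero. This gives $\Gamma$ and the first error term.

For a tuple of rank $r<\ell$, keep only the constraints on a basis. After normalisation, the tuple contributes at most

$$
C\sigma^{-r}K^{-r}\prod_{a\text{ outside the basis}}(K|I_a|)^{-1}.
$$

The two counts in Lemma 2 give the second error terms in (8) and (9), respectively. ∎

## B Proofs of the main results

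### B.1 Proof of Theorem 1

**Step 1: reduction to two recipients.** We may assume $|f_j|\le1$. Put

$$
V_{(i,u)}=u^\top\hat\beta-t_i=(u-x_i)^\top\hat\beta^0-s_i+h(u-x_i)^\top\xi .
$$

Pattern $u\ne x_i$ lies at distance $|V_{(i,u)}|$ from $t_i$, and the twins lie at distance $|s_i|$. These distances are almost surely distinct, because the vectors $u-x_i$ are non-zero and no two agree up to sign.

List the donor patterns as $u_1,u_2,\dots$ in order of distance. Averaging $k^{-1}\sum_mf_{\hat\nu(i,m)}$ over the tie-breaking gives

$$
T_i=\frac1k\sum_{m=1}^k\min\{n_{u_m},(k-n_{u_1}-\dots-n_{u_{m-1}})_+\}\,\bar f(u_m).\tag{10}
$$

Tie-breaking contributes a variance of at most $\sum_i\omega_i^2\le K^{-c}$ to (2). The quantity $\mathrm{HD}_i=\mathrm{HD}_i(f)$ is the expectation of (10) for the list in Algorithm 2.

Rounding $\bar f$ to a grid of mesh $\delta$ changes $T_i$ and $\mathrm{HD}_i$ by at most $\delta$. We may therefore assume that the *mark* $(\min(n_u,k),\bar f(u))$ takes values in a fixed finite set. Formula (10) depends only on the first $k$ marks.

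By (7) and (A3), it suffices to prove that, uniformly over good pairs,

$$
\big|\mathbb E(T_i-\mathrm{HD}_i)(T_{i'}-\mathrm{HD}_{i'})\big|
\le4\,\mathbb P(\lambda_i<K/L)+4\,\mathbb P(\lambda_{i'}<K/L)+o(1).\tag{11}
$$

We prove this along an arbitrary sequence of good pairs, which gives the uniformity.

**Step 2: the local density is determined by coarse information.** Define $\sigma$ by $\log(1/\sigma)=\sqrt{\log K\log L}$. Then $\sigma=K^{-o(1)}$, and $L^a\sigma^b\to0$ for all fixed $a,b>0$. In particular $\sigma<h/2$ eventually. Write

$$
h\xi=\sqrt{h^2-\sigma^2}\,\xi'+\sigma\zeta
$$

with independent standard normal vectors $\xi'$ and $\zeta$. Then $V_\iota=V'_\iota+\sigma z_\iota^\top\zeta$, where $V'_\iota$ is a function of $\xi'$. Put $w=\sqrt\sigma$. For non-random $A\subset\mathcal J$, let $\Lambda(A)$ be $F_w(A)$ computed from $V'$ instead of $V$.

Call a random variable $X$ *negligible* if $L^a\mathbb E|X|^\ell\to0$ for all fixed $a$ and $\ell\ge1$. We claim that

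$$
F_\eta(A)-\Lambda(A)\ \text{ is negligible}.\tag{12}
$$

Apply (8) with scale $h$ to $V$, and with scale $\sqrt{h^2-\sigma^2}$ to $V'$. The $\ell$th moments of $F_\eta(A)$, $F_w(A)$ and $\Lambda(A)$ are then at most $CL^{\ell+1}$. For even $\ell$, expand $(F_\eta(A)-F_w(A))^\ell$ and use (8) on each term. The terms $\Gamma(A,\dots,A)$ cancel, so

$$
\mathbb E(F_\eta(A)-F_w(A))^\ell\le CL^{\ell+1}\big(\sqrt\sigma+K^{\tau-1}\big).
$$

This difference is therefore negligible.

Next, $V'_\iota$ has density at most $L$ and is independent of $V_\iota-V'_\iota$, whose mean absolute value is at most $\sigma\sqrt{2d}$. The probability that exactly one of $V_\iota$ and $V'_\iota$ lies in $[-w,w]$ is thus at most $2L\sigma\sqrt{2d}$. It follows that $X=F_w(A)-\Lambda(A)$ satisfies $\mathbb E|X|\le CL^{3/2}\sqrt\sigma$. Since $\mathbb E|X|^\ell\le(\mathbb E|X|\,\mathbb E|X|^{2\ell-1})^{1/2}$, the variable $X$ is negligible too. This proves (12).

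Let $A_{i,m}\subset\mathcal J_i$ consist of the indices whose pattern has mark $m$. Put $\Lambda_i=\Lambda(\mathcal J_i)$ and $P_i(m)=\Lambda(A_{i,m})/\Lambda_i$, and do the same for $i'$. The event

$$
\mathcal E=\{1/(2L)\le\Lambda_i\le L^2,\ \ 1/(2L)\le\Lambda_{i'}\le L^2\}
$$

depends only on $\xi'$. We have $F_\eta(\mathcal J_i)=\lambda_i/K$ and $\mathbb E\Lambda_i\le L$. By (12) and Markov's inequality,

$$
\mathbb P(\mathcal E^c)\le\mathbb P(\lambda_i<K/L)+\mathbb P(\lambda_{i'}<K/L)+o(1).\tag{13}
$$

**Step 3: conditional factorial moments.** On $\mathcal E$, place the marked index $(i,u)$ at the position $2K\Lambda_i|V_{(i,u)}|$ on $[0,\infty)$, and do the same for $i'$. This defines two marked point processes.

For $a=1,\dots,\ell$, choose a recipient $i_a\in\{i,i'\}$, a mark $m_a$, and a non-empty half-open interval $J_a\subset[0,\infty)$ with rational endpoints. Put

$$
A_a=A_{i_a,m_a},\qquad I_a=\{v:2K\Lambda_{i_a}|v|\in J_a\}.
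$$

Then $K|I_a|=|J_a|/\Lambda_{i_a}$, which lies between $|J_a|/L^2$ and $2L|J_a|$. Also $I_a\subset[-CL/K,CL/K]$.

Condition on $\xi'$ and apply both (8) and (9) with scale $\sigma$ and constants $v_\iota=V'_\iota$. They have the same main term $\Gamma$. Since $L/\sigma=K^{o(1)}$, there is $c_1>0$ such that on $\mathcal E$

$$
\frac{\mathbb E[Z\mid\xi']}{\prod_aK|I_a|}=\mathbb E\Big[\prod_aF_\eta(A_a)\Bigm|\xi'\Big]+O(K^{-c_1}).
$$

By (12), the moment bounds and Hölder's inequality, the right side differs from $\prod_a\Lambda(A_a)$ by a negligible variable. Multiplying by $\prod_aK|I_a|\le CL^\ell$ gives

$$
\mathbf 1_{\mathcal E}\Big|\mathbb E[Z\mid\xi']-\prod_a|J_a|\,P_{i_a}(m_a)\Big|\to0\quad\text{in probability}.\tag{14}
$$

The products in (14) are the factorial moments of two independent unit-rate Poisson processes with independent marks of laws $P_i$ and $P_{i'}$.

**Step 4: the nearest patterns.** On this scale the twins of $i$ lie at $r_i=2K\Lambda_i|s_i|$. Put $r_i=\infty$ if there are none.

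Let $\Psi(P,r,m)$ be the expectation of (10) for a unit-rate Poisson process with mark law $P$ and one extra point of mark $m$ at $r$. The number of points before $r$ is Poisson with mean $r$ and is independent of the marks. So $\Psi$ is the expectation in Algorithm 2 with these parameters. It is a finite sum of polynomials in $P$ times Poisson probabilities, and is continuous in $(P,r)$, including at $r=\infty$. Let $\Psi_i$ be its value at $P_i$, $r_i$ and the mark of $x_i$.

We claim that

$$
\mathbf 1_{\mathcal E}\,\mathbb E[(T_i-\Psi_i)(T_{i'}-\Psi_{i'})\mid\xi']\to0\quad\text{in probability}.\tag{15}
$$

Suppose not. There are only countably many statements (14). Along a subsequence we can therefore choose values of $\xi'$ in $\mathcal E$ for which all the errors in (14) tend to zero, while (15) stays away from zero. By compactness, we may also assume that $P_i$, $P_{i'}$, $r_i$, $r_{i'}$ and the twins' marks converge.

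If the joint factorial moments of finitely many counts converge to those of independent Poisson variables, then the counts converge in law to those variables (Janson et al., 2000, Theorem 6.10). Hence the two point processes converge, conditionally on the chosen $\xi'$, to independent marked Poisson processes.

Almost surely, each limit has infinitely many points, all distinct and none at the limiting position of the twins. The first $k$ marks, with the twins inserted, are therefore continuous at the limit. So $T_i$ and $T_{i'}$ converge jointly to independent variables with means $\lim\Psi_i$ and $\lim\Psi_{i'}$. They are bounded, so the conditional expectation in (15) tends to zero. This contradiction proves (15).

On $\mathcal E$, (12) shows that $\lambda_i/(K\Lambda_i)\to1$ in probability, and that the mark frequencies in $C_i$ differ from $P_i$ by $o_P(1)$. Uniform continuity of $\Psi$ on its compact domain gives $\mathbf 1_{\mathcal E}(\mathrm{HD}_i-\Psi_i)\to0$ in probability, and likewise for $i'$. Together with (13), (15) and boundedness, this proves (11), and hence (2).

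**Step 5: the mean.** Write $y_j=\hat y_j+e_j$ and apply (2) to $f=e$. If $\lambda_i\ge K/L$, then $|C_i|\ge2\eta K/L\ge k$ for large $K$, so all donors of $i$ have $|\hat y_j-t_i|\le\eta$. For the other recipients, the weighted sum of these distances tends to zero in $L^1$ by Cauchy–Schwarz, (A3) and (A4). This proves (3). ∎

### B.2 Proof of Corollary 1

Each $V_{(i,u)}$ has density at most $L$. In case (i), the probability that some other pattern is as close as the twins is at most $2|s_i|KL\to0$.

In case (ii), take $f_j=\mathbf 1\{x_j\in A\}$. For non-empty $C_i$,

$$
\mathrm{HD}_i(f)\le\mathbb P(N_i<k\mid\xi)+k\,|C_i\cap A|/|C_i| .
$$

On the event $\lambda_i\ge K/L$, the mean of $N_i$ is at least $2K^\epsilon/L\to\infty$, and $|C_i|\ge2\eta K/L$. Since $\mathbb E|C_i\cap A|\le2\eta L|A|$, the second term contributes at most $kL^2K^{-\epsilon}$ in expectation on that event. Now use (A3) and (2). ∎

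### B.3 Proof of Theorem 2

*Upper bound.* For distinct patterns $u$ and $v$, the difference $(u-v)^\top\hat\beta$ is a non-trivial linear combination of independent non-atomic variables. It is almost surely non-zero. Every recipient with $x_i\in D$ therefore receives a uniformly chosen twin, independently of the outcomes.

Let $W_j$ be the total weight of such recipients assigned to donor $j$. Then

$$
\mathbb E\sum_jW_j^2\le\sum_i\omega_i^2+\sum_{x\in D}q(x)^2/n_x .
$$

Given the assignment, their contribution to $\hat\mu_{\rm A}-\hat\mu_{\rm H}$ has mean zero and variance at most $(\sum_jW_j^2+\sum_i\omega_i^2)/4$. The other recipients contribute at most $M$ in absolute value. The inequality $(a+b)^2\le2a^2+2b^2$ gives the bound $2\mathcal R$.

*Lower bound.* At pattern $x$ let $y=(I+U)/2$, where $I$ is Bernoulli with parameter $\vartheta_x$ and $U$ is an independent uniform variable on $[0,1)$. Give the parameters $\vartheta_x$, $x\in D$, independent uniform priors. Give all the other patterns one common parameter with a further independent uniform prior.

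The expected posterior variance of $\vartheta_x$ is $1/\{6(n_x+2)\}$, and $\mathbb E\vartheta_x(1-\vartheta_x)=1/6$. The Bayes risk for predicting $\hat\mu_{\rm H}$ is therefore at least

$$
\frac14\Big\{\frac{M^2}{12}+\sum_{x\in D}\frac{q(x)^2}{6(n_x+2)}+\frac16\sum_i\omega_i^2\Big\}\ge\frac{\mathcal R}{72}.\qquad∎
$$

### B.4 Proof of Proposition 1

Fix $\epsilon>0$. With probability tending to one, every recipient has $k$ twins with $|y_j-\hat y_i|<\epsilon$. Under either distance they lie within $\epsilon/a_N$ of the recipient.

Under the first distance, every selected donor must then satisfy $|y_j-\hat y_i|<\epsilon$. Under the second, the distance to any non-twin is bounded away from zero with probability tending to one, because the outcomes are bounded and $a_N\to\infty$. The selected donors are then twins and satisfy the same inequality. In both cases $|\hat\mu-\hat\mu_{\rm REG}|<\epsilon$. ∎

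### B.5 Proof of Theorem 3

We apply Theorem 1 conditionally on the covariates, errors and shifts, with $h=d^{-1/2}$, $L=d$ and $y^0=b(x)+\varepsilon$. It is enough to verify its assumptions on events of probability tending to one. Below, $c$ denotes positive constants.

**Step 1: the fit and the shifts.** Let $\tilde x$ consist of the intercept and the covariates standardised under the donors' law. Then $\|\tilde x\|^2\asymp d$ for every pattern, and $n^{-1}\sum_j\tilde x_j\tilde x_j^\top=I+O_P(d/\sqrt n)$ in operator norm.

The interaction term is orthogonal to $\tilde x$. The inequalities of Bessel and Hoeffding give $\|\mathbb E\,\tilde x\,g(\bar x)\|\le Ce^{-cd}$. Hence $\max_x|x^\top\hat\beta^0|=o_P(1)$, and

$$
e_j=b(x_j)+\varepsilon_j+o_P(1)\ \text{ uniformly in }j,\qquad\hat\mu_{\rm REG}-\mu\to-B(\rho').
$$

The residual variance has a positive limit, so the type 1 shifts are conditionally normal with variance of order $d/n$. Thus $\sum_i\omega_is_i^2=o_P(1)$, and $n^{-1/2}\le|s_i|\le dn^{-1/2}$ except for a vanishing share of recipients.

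Assumption (A4) follows by comparing the selected donors with any $k$ fixed donors. Assumption (A2) follows from $K\le n$ and

$$
\mathbb E\sum_xq(x)^2\le n^{-1}+\{\rho'^2+(1-\rho')^2\}^d\le n^{-c}.
$$

**Step 2: the distinct patterns.** Call $\{u:\bar u=t\}$ a *slice*. Each of its patterns has probability $e^{-dH(t,\rho)}$. By Stirling's formula, the expected number of distinct donor patterns in the slice is $n^{\psi(t)+o(1)}$, uniformly in $t$. The variance is at most the mean, since occupancy indicators are negatively correlated.

Therefore $K=n^{\kappa+o_P(1)}$, which gives (A1). Moreover, for each $\delta>0$, with probability tending to one, at most a fraction $n^{-c}$ of $D$ has $|\bar u-\rho^*|>\delta$.

Condition on the number of patterns of each multiplicity in each slice. Their positions are then uniform within slices and independent across slices. Under this law, the sum of the interaction term over the patterns with a given value of $\min(n_u,k)$ has variance $O(K)$. The same holds for the sum of $\bar\varepsilon(u)$. It follows that for $m=1,\dots,k$,

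$$
\frac1K\sum_{u\in D:\ \min(n_u,k)=m}\{\bar e(u)-B(\rho^*)\}\to0\quad\text{in probability}.\tag{16}
$$

**Step 3: the score classes.** This is a local form of the argument of Diaconis and Freedman (1984). Fix a recipient $i$ and put

$$
v_0=(\rho^*-\rho')^2+\rho'(1-\rho'),\qquad v_1=\rho^*(1-\rho^*).
$$

Use Step 2, Hoeffding's inequality for sampling without replacement, and Markov's inequality. For each $\delta>0$, with probability tending to one, all but a fraction $n^{-c}$ of the pairs $(u,v)\in D^2$ satisfy

$$
\Big|\frac{(u-x_i)^\top(v-x_i)}d-v_0\Big|\le\delta,\qquad
\Big|\frac{\|u-x_i\|^2}d-v_0-v_1\Big|\le\delta .
$$

The conditional means of the $V_{(i,u)}$ are uniformly $o_P(1)$. For an $\ell$-tuple whose pairs all satisfy these bounds, the covariance matrix is entrywise within $\delta$ of $v_0\mathbf 1\mathbf 1^\top+v_1I$.

The centred Gaussian law with the latter covariance has density $\mathbb E\phi(G)^\ell$ at zero, where $G\sim N(0,v_0)$ and $\phi$ is the $N(0,v_1)$ density. By Lemma 3, the remaining tuples contribute $O(n^{-c}d^{\ell/2})$ to $\Gamma$. Letting $\delta\to0$, we obtain, uniformly over subsets of $\mathcal J_i$,

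$$
\Gamma(A_1,\dots,A_\ell)=\mathbb E\phi(G)^\ell\prod_a\frac{|A_a|}K+o_P(1).
$$

By (8) and the method of moments, $\lambda_i/K$ converges in law to the bounded, strictly positive variable $\phi(G)$. Since the recipients are exchangeable, (A3) follows.

The case $\ell=2$ shows that $F_\eta(A)-(|A|/K)F_\eta(\mathcal J_i)\to0$ in probability for any $A$ not depending on $\xi$. Thus the frequencies of finitely many marks in $C_i$ agree asymptotically with their frequencies in $D$.

Round $\bar e$ as in Step 1 of Section B.1, and note that (10) is linear in the pattern means once the multiplicities are given. By (16), Algorithm 2 without the insertion of twins has expected residual $B(\rho^*)+o_P(1)$.

**Step 4: the twins.** Given $x_i$, the number of twins is binomial with mean $M_i=\exp\{\log n-dH(\bar x_i,\rho)\}$. The central limit theorem gives $|\log M_i|\to\infty$ in probability and $\mathbb P(M_i>1)\to\Phi(z)$. The latter limit also holds conditionally on the first two covariates.

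Apart from a vanishing share, recipients therefore have at least $k$ twins when $M_i>1$ and none otherwise. The weighted sum of their twins' average errors has conditional variance $O(\sum_xq(x)^2)=o_P(1)$. By the law of large numbers,

$$
\sum_i\omega_i\mathbf 1\{x_i\in D\}\to\Phi(z),\qquad
\sum_i\omega_i\mathbf 1\{x_i\in D\}\,\bar e(x_i)\to\Phi(z)B(\rho').
$$

For PMM A the Poisson mean in Algorithm 2 is zero. For type 1 matching it is $2\lambda_i|s_i|=n^{\kappa-1/2+o_P(1)}$.

So for PMM A, and for type 1 matching with $\kappa<1/2$, the twins come first with probability tending to one. In these cases

$$
\sum_i\omega_i\mathrm{HD}_i(e)\to\Phi(z)B(\rho')+\Phi(-z)B(\rho^*).
$$

For type 1 matching with $\kappa>1/2$, the twins fall outside the first $k$ entries with probability tending to one, and the limit is $B(\rho^*)$.

Finally, $\sum_i\omega_it_i-\mu\to-B(\rho')$ by Step 1. Substituting these limits in (3) gives the table. ∎
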